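# Federated Dropout: Sharp Bias and Variance Laws, Convergence, and Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated dropout (FedDrop) lets each edge device train a random subnet in place of the whole model. Xie et al. studied it for losses whose Hessian is bounded in Frobenius norm. From a Taylor expansion, they concluded that the subnet gradient is unbiased, with variance at most of order $\frac{\gamma}{1-\gamma}\|w\|_2^2$, where $\gamma$ is the dropout rate and $w$ is the weight vector. We determine what their Hessian bound implies when no term is discarded. The squared bias is governed by the $\ell_4$ norm of the weights, and the variance by the $\ell_6$ norm. Both bounds are attained up to absolute constants at every sufficiently spread weight vector. For $d$ weights of comparable size and fixed total norm, the worst-case limiting squared gradient norm of FedDrop is therefore positive and of exact order $d^{-1/2}$. For a random subnet of the trained model, it is of exact order $d^{-2/3}$. Finally, allocating dropout rates by the Taylor model can lose a factor of order $K^{3/2}$ with $K$ devices.

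**Index Terms:** Federated learning, dropout, lower bounds, convergence analysis, resource allocation.

## I. Introduction

Edge devices often cannot store, update, or transmit a modern neural network. FedDrop [2], [3] addresses this by sending each device a random subnet in each round. The dropout rate then trades resources against learning quality, and choosing it requires knowing how a subnet's gradient differs from that of the whole network.

Existing analyses fall into three groups. The first expands the loss around the undropped weights, following [4]. In this group, Xie et al. [1] assume that the Hessian has Frobenius norm at most $A$ and that the weights have norm at most $G$. Discarding the Taylor remainder, they obtain zero bias, variance at most $A^2G^2\gamma/(1-\gamma)$, and convergence to stationarity. They then allocate bandwidth to minimize the variance term. The validity of such expansions for dropout was questioned in [5].

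The second group is rigorous for general $L$-smooth losses. It obtains convergence to a neighborhood [6], or to a stationary point of the mask-averaged loss [7], [8]. Returning to the original loss costs a term proportional to $\|w\|_2^2$, whose coefficient does not decrease with the model size. The third group treats special models, such as quadratics [9] and large residual networks [10].

The closest works are [1], [7], and [8]. That subnet training can be biased is known [6], [9]. What these works leave open is the effect of the Frobenius bound of [1], which is much stronger than smoothness in high dimension. We determine this effect up to absolute constants, with the following contributions.

- **Sharp bias and variance.** We prove an $\ell_4$ law for the bias and an $\ell_6$ law for the variance (Theorem 1), and construct losses attaining them (Theorem 2). The bias example is convex.
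- **Exact error floors.** We give matching upper and lower bounds on the limiting error of FedDrop (Theorems 3 and 4). The zero limit in [1, Theorem 1] fails for the actual recursion, however small the fixed positive dropout rate. The floor nevertheless decays with the model size, and it decays faster for a random subnet than for the whole network.
- **Resource allocation.** The floor depends on the rates through $\sum_kp_k\gamma_k^{1/4}$. For identical communication-limited devices, it is minimized by concentrating dropout on a few devices, whereas the objective of [1] equalizes the rates (Corollary 1).

Table I compares the bounds. In the worst case the squared bias dominates the variance, and neither is proportional to $\gamma/(1-\gamma)$.

**Table I.** Errors in units of $A^2G^2\gamma/(1-\gamma)$, when $|w_j|=G/\sqrt d$ for all $j$, $L=A$, and $N=\gamma(1-\gamma)d\ge1$.

| | Squared bias | Variance |
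|---|---|---|
| Taylor model [1] | $0$ | $\le1$ |
| Smoothness alone | $\le1$ | $\le1$ |
| Worst quadratic loss | $0$ | $1/d$ |
| Worst loss (this paper) | $\Theta(N^{-1/2})$ | $\Theta(N^{-2/3})$ |

Our tools are classical: Itô's formula, Landau's interpolation argument [11], the Efron–Stein inequality [12], and the descent analysis of [13]. Studying the discrete cube through a martingale in the solid cube is also a known idea; see [14]. It is also known that nonconvex Lipschitz functions on the cube lack dimension-free concentration [15]. To our knowledge, the two laws and their extremal losses are new.

Section II sets up the model. Section III establishes the two laws, and Section IV applies them to training. Section V treats resource allocation, and Section VI concludes.

## II. System Model

### A. Federated Learning Model

A server and $K$ devices minimize $F=\sum_{k=1}^Kp_kf_k$ over $\mathbb R^d$, where $p_k\ge0$ and $\sum_kp_k=1$. We write $g=\nabla F$ and $H=\nabla^2F$. As in the analysis of [1], $g$ is the gradient of the network without dropout.

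The norm $\|\cdot\|$ is Euclidean, $\circ$ is the entrywise product, and $\mathbb D[Y]=\mathbb E\|Y-\mathbb EY\|^2$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### B. Dropout

A mask $m$ of rate $\gamma\in[0,1)$ has independent entries, equal to $0$ with probability $\gamma$ and to $1/(1-\gamma)$ otherwise. The subnet of $w$ is $\hat w=w\circ m$. Put
$$
s=\gamma(1-\gamma),\qquad \omega=\frac{\gamma}{1-\gamma},\qquad h=\frac{w}{1-\gamma}.
$$
Then $\hat w_j=h_jX_j$ with independent $X_j\sim\mathrm{Bernoulli}(1-\gamma)$, and $\mathbb E\|\hat w-w\|^2=\omega\|w\|^2$. The squared bias and the variance of the subnet gradient are
$$
\mathcal B=\|\mathbb Eg(\hat w)-g(w)\|^2,\qquad \mathcal V=\mathbb D[g(\hat w)].
$$

### C. FedDrop Framework

Training starts at a deterministic point $w^{(0)}$. In round $t$, device $k$ receives $\hat w_k^{(t)}=w^{(t)}\circ m_k^{(t)}$, where $m_k^{(t)}$ is a fresh mask of rate $\gamma_k$. It computes a stochastic gradient $\tilde g_k$, and the server sets
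$$
w^{(t+1)}=w^{(t)}-\eta\sum_{k=1}^Kp_k\,u_k^{(t)}\circ\tilde g_k(\hat w_k^{(t)}).\tag{1}
$$
We treat two versions. The *unpadded* update has $u_k^{(t)}=\mathbf 1$ and is the one described by the expansion in [1]. The *padded* update has $u_k^{(t)}=m_k^{(t)}$. It is the chain-rule gradient, which is zero on the dropped weights.

## III. Bias and Variance of Subnet Gradients

We first bound $\mathcal B$ and $\mathcal V$ from above, and then show that the bounds are attained.

**Assumption 1 (Bounded Hessian).** Every $f_k$, and hence $F$, belongs to the class $\mathcal H(A,L)$ of $C^2$ functions whose Hessian everywhere has Frobenius norm at most $A$ and operator norm at most $L$.

We may take $0<L\le A\le\sqrt d\,L$, and we put $r=A^2/L^2\in[1,d]$. The case $L=A$ is exactly [1, Assumption 1]. Define
$$
B_4=AL\,s^{1/2}\|h\|_4^2,\qquad V_6=A^{4/3}L^{2/3}s^{1/3}\|h\|_6^2.\tag{2}
$$

### A. Upper Bounds

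Independent centered perturbations change the expected loss only through the diagonal of the Hessian, which the Frobenius norm controls.

**Lemma 1.** Let $F\in\mathcal H(A,L)$. For every $x\in\mathbb R^d$:

(a) if $\zeta\sim\mathcal N(0,\operatorname{diag}(a))$, then $|\mathbb EF(x+\zeta)-F(x)|\le\frac A2\|a\|$;

(b) if $\zeta=\hat w-w$, then $|\mathbb EF(x+\zeta)-F(x)|\le\frac A2s^{1/2}\|h\|_4^2$.

*Proof.* Let $M(0)=0$ and $dM_j=\pm\sqrt{a_j(u)}\,dW_j$, where the $W_j$ are independent Brownian motions and the $a_j$ are bounded and adapted. Since $g$ grows at most linearly, the stochastic integral in Itô's formula for $F(x+M)$ has mean zero. By Cauchy–Schwarz and $\sum_jH_{jj}^2\le A^2$,
$$
|\mathbb EF(x+M(U))-F(x)|
=\frac12\Big|\int_0^U\mathbb E\sum_jH_{jj}(x+M(u))\,a_j(u)\,du\Big|
\le\frac A2\int_0^U\Big(\sum_j\mathbb Ea_j(u)^2\Big)^{1/2}du.\tag{3}
$$
Constant $a_j$ and $U=1$ give (a).

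For (b), take independent Wright–Fisher diffusions on $[0,1]$, given by $dY_j=\sqrt{Y_j(1-Y_j)}\,dW_j$ and $Y_j(0)=1-\gamma$. Itô's formula gives $\mathbb E[Y_j(u)(1-Y_j(u))]=se^{-u}$. Hence the bounded martingale $Y_j$ converges to a $\mathrm{Bernoulli}(1-\gamma)$ variable.

Set $M_j=h_j(Y_j-1+\gamma)$, so that $M(\infty)$ has the law of $\hat w-w$. Here $a_j=h_j^2Y_j(1-Y_j)\le h_j^2/4$, so $\mathbb Ea_j(u)^2\le h_j^4se^{-u}/4$. Letting $U\to\infty$ in (3) gives (b). ∎

The next lemma passes from values to gradients by Landau's argument.

**Lemma 2.** Let $F\in\mathcal H(A,L)$ and $\mathbb E\|\zeta\|^2<\infty$. If $|\mathbb EF(x+\zeta)-F(x)|\le\epsilon$ for all $x$, then $\|\mathbb Eg(x+\zeta)-g(x)\|^2\le4L\epsilon$ for all $x$.

*Proof.* The function $D(x)=\mathbb EF(x+\zeta)-F(x)$ has a $2L$-Lipschitz gradient. With $v=\nabla D(x)/(2L)$,
$$
2\epsilon\ge D(x+v)-D(x-v)\ge2v^\top\nabla D(x)-2L\|v\|^2=\frac{\|\nabla D(x)\|^2}{2L}.\qquad∎
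$$

The variance presents a further difficulty. The Efron–Stein inequality evaluates each column of the Hessian on a different edge of the cube, whereas the Frobenius bound controls the columns at a single point. We therefore blur a small random set of coordinates, which lets us compare all edges with one common distribution. The blur is used only in the proof.

**Theorem 1.** For every $F\in\mathcal H(A,L)$, $w\in\mathbb R^d$, and $\gamma\in[0,1)$,
$$
\mathcal B\le2B_4,\qquad \mathcal V\le27V_6.
$$

*Proof.* The first bound follows from Lemma 1(b) and Lemma 2 at $x=w$. For the second, we may assume $\gamma>0$ and $w\ne0$. Put
$$
\tau=V_6/A^2,\qquad \theta_j=\min\{1,sh_j^2/\tau\},\qquad \zeta_j=h_jI_j\Lambda_j.
$$
Here $I_j\sim\mathrm{Bernoulli}(\theta_j)$ and $\Lambda_j$ has density $e^{-|t|}/2$. These variables are independent of each other and of the mask. Let $\bar g(x)=\mathbb Eg(x+\zeta)$.

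*Step 1: the blur changes the gradient little.* The variable $\Lambda_j$ has the law of a centered Gaussian with random variance $2E_j$, where $E_j$ is standard exponential. Thus $\zeta$ is conditionally Gaussian with variances $a_j=2h_j^2I_jE_j$. By (2), $s\|h\|_6^6=\tau^3A^2/L^2$, so
$$
\mathbb E\|a\|^2=8\sum_j\theta_jh_j^4\le\frac{8s\|h\|_6^6}{\tau}=\frac{8\tau^2A^2}{L^2}.
$$
By Lemma 1(a), Lemma 2 applies with $\epsilon=\sqrt2A^2\tau/L$. Therefore
$$
\|\bar g(x)-g(x)\|^2\le4\sqrt2\,V_6\quad\text{for all }x.\tag{4}
$$

*Step 2: the blurred gradient has small variance.* Let $\hat w^{j,u}$ be $\hat w$ with its $j$th coordinate replaced by $uh_j$. Let $U$ be an independent uniform variable on $[0,1]$. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected one-coordinate conditional variances. Together with Jensen's inequality, it gives
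$$
\mathbb D[\bar g(\hat w)]\le s\sum_j\mathbb E\|\bar g(\hat w^{j,1})-\bar g(\hat w^{j,0})\|^2
\le\sum_jsh_j^2\,\mathbb E\|H(\hat w^{j,U}+\zeta)e_j\|^2.\tag{5}
$$

Fix $j$ with $h_j\ne0$, and let $\kappa(t)$ be the distance from $t$ to $[0,1]$. The variable $U+I_j\Lambda_j$ has density at most $e^{-\kappa(t)}$. Since $|t-X_j|\le\kappa(t)+1$, the law of $X_j+I_j\Lambda_j$ dominates the measure with density $\frac{\theta_j}{2}e^{-\kappa(t)-1}$. The other coordinates are independent of these variables. Hence
$$
\mathbb E\|H(\hat w^{j,U}+\zeta)e_j\|^2\le\frac{2e}{\theta_j}\,\mathbb E\|H(\hat w+\zeta)e_j\|^2.
$$

All columns are now evaluated at the same point, and $sh_j^2/\theta_j\le\tau+sh_j^2$. At any point, $\sum_j\|He_j\|^2\le A^2$ and $\sum_j\|He_j\|^3\le LA^2$. Hölder's inequality and $s\le1/4$ give
$$
\sum_j(\tau+sh_j^2)\|He_j\|^2\le\tau A^2+s\|h\|_6^2(LA^2)^{2/3}=(1+s^{2/3})V_6\le1.4\,V_6.
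$$
Thus (5) is at most $2.8e\,V_6$. By (4) and the triangle inequality in $L^2$,
$$
\mathcal V\le\Big(\sqrt{2.8e}+\sqrt{4\sqrt2}\Big)^2V_6\le27V_6.\qquad∎
$$

### B. Lower Bounds

The extremal loss for the bias rests on the fact that the squared $\ell_4$ norm has a Hessian of bounded Frobenius norm in every dimension.

**Lemma 3.** Let $\delta>0$, and let $v_1,\dots,v_n:\mathbb R\to\mathbb R$ be smooth with $|v_j'|\le1$, $|v_jv_j''|\le1$, and $v_1'\equiv1$. Define
$$
R(x)=\Big(\delta^4+\sum_jv_j(x_j)^4\Big)^{1/4},\qquad \Phi(x)=\tfrac12\big(v_1(x_1)+R(x)\big)^2.
$$
Then $\|\nabla^2\Phi\|_F\le18$ and $\partial_1\Phi\ge v_1+\frac78R$. Where $v_1=0$, we have $\partial_1\Phi=R$. The function $\Phi$ is convex in $x_1$, and it is jointly convex if all $v_j$ are affine.

*Proof.* We have $\partial_jR=v_j^3v_j'/R^3$, so $\|\nabla R\|\le1$. Also,
$$
\nabla^2R=R^{-3}\operatorname{diag}\big(3v_j^2v_j'^2+v_j^3v_j''\big)-3R^{-1}\nabla R\,\nabla R^\top,
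$$
which has Frobenius norm at most $4/R+3/R$. Since $0\le v_1+R\le2R$, the matrix
$$
\nabla^2\Phi=(e_1+\nabla R)(e_1+\nabla R)^\top+(v_1+R)\nabla^2R
$$
has Frobenius norm at most $4+14$.

With $u=v_1/R$, we have $\partial_1\Phi=v_1+R(1+u^3+u^4)$, and $u^3+u^4\ge-27/256>-1/8$. The convexity claims hold because the square of a nonnegative convex function is convex. ∎

**Theorem 2.** Let $w\ne0$ and $\gamma\in(0,1)$ satisfy
$$
s\|w\|_6^6\ge r\|w\|_\infty^6.\tag{6}
$$

(a) Some nonnegative convex $F\in\mathcal H(A,L)$ has $\mathcal B\ge cB_4$.

(b) Some bounded $F\in\mathcal H(A,L)$ has $\mathcal V\ge cV_6$. If $\gamma\le1/2$, this loss also satisfies $m\circ g(\hat w)=0$ for every mask.

*Proof.* See Appendix A. ∎

**Remark 1 (Equal magnitudes).** If $|w_j|=G/\sqrt d$ for all $j$ and $N=sd$, then (6) reads $N\ge r$, and
$$
B_4=\omega L^2G^2\,(r/N)^{1/2},\qquad V_6=\omega L^2G^2\,(r/N)^{2/3}.
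$$
Smoothness alone gives $\mathcal B+\mathcal V\le\omega L^2G^2$. So (6) is exactly the range in which the new laws are smaller, ignoring constants. For $d=1.1\times10^7$ and $\gamma=0.3$, Theorem 1 lowers the variance bound of [1] by a factor of more than 600.

**Remark 2 (Surrogate models).** A quadratic loss has $\mathcal V=\omega\sum_jw_j^2\|He_j\|^2\le\omega A^2\|w\|_\infty^2$. By the Gaussian Poincaré inequality [12], the same upper bound holds throughout $\mathcal H(A,L)$ if dropout is replaced by Gaussian noise of equal covariance. Both surrogates thus predict a variance of order $d^{-1}$, while the true worst case is $d^{-2/3}$.

## IV. Convergence Analysis

We now show that the two laws determine the limiting error of training. Throughout this section, $\gamma_k\le1/2$, and the learning rate is $\eta=1/(3L\sqrt T)$ as in [1].

**Assumption 2 (Bounded Loss).** $F(w^{(0)})-\inf F\le\Delta<\infty$.

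**Assumption 3 (Gradient Noise).** Given the past and the current masks, $\mathbb E\tilde g_k(x)=\nabla f_k(x)$ and $\mathbb E\|\tilde g_k(x)-g(x)\|^2\le\sigma^2$.

**Assumption 4 (Spread Weights).** $\mathbb E\|w^{(t)}\|_6^2\le G^2d^{-2/3}$ for all $t$.

Assumption 3 allows heterogeneous data. Assumption 4 says that the weights have size $G/\sqrt d$ in the sixth-moment sense. It implies the condition $\mathbb E\|w^{(t)}\|^2\le G^2$ of [1]. Some such strengthening is needed for any gain from $d$, because the loss could otherwise involve just one large weight.

Define
$$
\Gamma=\Big(\sum_kp_k\gamma_k^{1/4}\Big)^2,\qquad \varepsilon_T=\frac{L\Delta+L^2G^2+\sigma^2}{\sqrt T}.
$$

**Theorem 3.** Let Assumptions 1–4 hold, and let $T\ge64$.

(a) Both versions of (1) satisfy
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|g(w^{(t)})\|^2\le C\varepsilon_T+C\,\frac{ALG^2\,\Gamma}{d^{1/2}}.
$$

(b) If all rates equal $\gamma$, the padded update satisfies
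$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|g(\hat w^{(t)})\|^2\le C\varepsilon_T+C\,\frac{A^{4/3}L^{2/3}G^2\,\gamma^{1/3}}{d^{2/3}},
$$
where $\hat w^{(t)}$ is a random subnet of $w^{(t)}$ of rate $\gamma$.

*Proof.* See Appendix B. ∎

**Theorem 4.** Let $G>0$, and suppose that every nonzero rate is at least $2r/d$. In each part below, there are a loss $f_1=\dots=f_K=F$ and an initial point, both independent of $T$, such that the following holds for all sufficiently large $T$. With exact gradients, Assumptions 1–4 are satisfied for some finite $\Delta$, and in every round $t$:

(a) for both versions of (1),
$$
\mathbb E\|g(w^{(t)})\|^2\ge c\,\frac{ALG^2\,\Gamma}{d^{1/2}};
$$

(b) for the padded update with a common rate $\gamma$,
$$
\mathbb E\|g(\hat w^{(t)})\|^2\ge c\,\frac{A^{4/3}L^{2/3}G^2\,\gamma^{1/3}}{d^{2/3}}.
$$

*Proof.* See Appendix C. ∎

The example in Theorem 4(a) satisfies Assumptions 1 and 3–6 of [1]. Their remaining assumption asks informally for a small dropout rate, and the example exists for arbitrarily small positive rates. The zero limit in [1, Theorem 1] is therefore a property of the linearized model. Theorem 3(a) shows that it is nevertheless approximately correct for large models with spread weights.

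## V. Allocation of Dropout Rate and Bandwidth

The design in [1] minimizes $\sum_kp_k/(1-\gamma_k)$ under latency, energy, and bandwidth constraints. By Theorems 3 and 4, the worst-case floor is instead proportional to $\Gamma$. The two objectives can select opposite allocations.

Consider $K$ identical devices with $p_k=1/K$, negligible computation time, and slack energy budgets. If device $k$ receives a bandwidth fraction $\rho_k$, the latency constraint of [1] becomes $1-\gamma_k\le b\rho_k$. Here $b$ depends on the channel, the model size, and the deadline. Together with $\sum_k\rho_k\le1$ and our cap on the rates, this leaves the feasible set
$$
\frac1K\sum_k\gamma_k\ge\bar\gamma:=1-\frac bK,\qquad 0\le\gamma_k\le\frac12.\tag{7}
$$

**Corollary 1.** Suppose that $2K\bar\gamma\in\{1,\dots,K\}$ and $d\ge2r/\bar\gamma$. Over (7), the objective of [1] is minimized only by $\gamma_k\equiv\bar\gamma$. In contrast, $\Gamma$ is minimized by giving rate $1/2$ to $2K\bar\gamma$ devices and rate $0$ to the others. The worst-case floor of the first allocation is $\Theta(\bar\gamma^{-3/2})$ times that of the second. For $\bar\gamma=1/(2K)$, this factor is $\Theta(K^{3/2})$.

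*Proof.* The function $1/(1-\gamma)$ is increasing and strictly convex. This gives the first claim, with $\Gamma=\bar\gamma^{1/2}$. On $[0,1/2]$ we have $\gamma^{1/4}\ge2^{3/4}\gamma$, with equality at both endpoints. Hence $\Gamma\ge2^{3/2}\bar\gamma^2$ on (7), and the second allocation attains this value. Theorems 3(a) and 4(a) apply to both allocations. ∎

## VI. Conclusion

Under a Frobenius bound on the Hessian, the bias of a subnet gradient follows an $\ell_4$ law and its variance follows an $\ell_6$ law. Both laws are sharp. They determine the worst-case floors of FedDrop for the whole network and for its subnets, and they change the preferred allocation of dropout rates.

These are worst-case results, and the constants in the lower bounds are not optimized. The floors concern the recursion (1), not every algorithm that uses subnets. Our extremal loss for the variance is nonconvex, and we do not know whether convexity improves the exponent $2/3$.

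## Appendix A: Proof of Theorem 2

We use the following consequence of Hölder's inequality $\mathbb EY\le(\mathbb EY^{1/4})^{4/7}(\mathbb EY^2)^{3/7}$. For $Y\ge0$,
$$
\mathbb EY^2\le\lambda(\mathbb EY)^2\quad\Longrightarrow\quad\mathbb EY^{1/4}\ge\lambda^{-3/4}(\mathbb EY)^{1/4}.\tag{8}
$$

**Blocks.** Let $p=4$ in part (a) and $p=6$ in part (b). Put $M=\sum_j|h_j|^p$ and $q=\lfloor r\rfloor\ge r/2$. Condition (6) implies the same condition with exponent 4. In both cases, therefore,
$$
|h_j|^p\le sM/q\le M/(4q)\quad\text{for all }j.
$$
Distribute the coordinates among $q$ blocks, always adding the next one to a block with the least current sum of $|h_j|^p$. The final sums differ by at most $M/(4q)$. Hence each block sum $M'$ satisfies
$$
M'\ge\frac{M}{2q},\qquad \max_j|h_j|^p\le2sM'.\tag{9}
$$

On each block we construct a function whose Hessian has Frobenius norm at most $L$. Their sum has a block-diagonal Hessian, with operator norm at most $L$ and Frobenius norm at most $\sqrt qL\le A$. Both $\mathcal B$ and $\mathcal V$ add over blocks. Below, $j$ ranges over one block.

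**Part (a).** Take $\Phi$ from Lemma 3 with $v_j(x_j)=x_j-w_j$. Let $\xi=\hat w-w$ and $Y=\sum_j\xi_j^4$. Since $\mathbb E\xi_j^4=s(1-3s)h_j^4$, we have $\mathbb EY\ge sM'/4$. By independence and (9),
$$
\operatorname{Var}Y\le\max_jh_j^4\cdot\mathbb EY\le8(\mathbb EY)^2.
$$
So (8) with $\lambda=9$ gives $\mathbb ER(\hat w)\ge\mathbb EY^{1/4}\ge(sM')^{1/4}/8$. As $\mathbb E\xi_1=0$, Lemma 3 yields
$$
\mathbb E\partial_1\Phi(\hat w)-\partial_1\Phi(w)\ge\tfrac7{64}(sM')^{1/4}-\delta\ge\tfrac1{10}(sM')^{1/4}
$$
for sufficiently small $\delta$. Using the nonnegative convex function $L\Phi/18$ on each block, we obtain
$$
\mathcal B\ge c\,qL^2(sM/q)^{1/2}\ge c\,L^2r^{1/2}(sM)^{1/2}=cB_4.
$$

**Part (b).** The loss will not depend on coordinates with $h_j=0$, so we omit them. Put $t_j=1-x_j/h_j$ if $\gamma\le1/2$, and $t_j=x_j/h_j$ otherwise. At $x=\hat w$, the $t_j$ are independent indicators $b_j$ with variance $s$ and mean $\min\{\gamma,1-\gamma\}\le2s$.

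Set $\ell=(2sM')^{1/6}$ and $\alpha_j=|h_j|/\ell$. By (9),
$$
\alpha_j\le1,\qquad \sum_j\alpha_j^6=\frac1{2s}.
$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[3/4,5/4]$ and vanishes outside $[2/3,4/3]$. Let $\phi(t)=(t-1)\chi(t)$, and define
$$
Q_j=\alpha_j^4\sin^4(\pi t_j)+\alpha_j^6\chi(t_j),\qquad S_j=\alpha_j^4\phi(t_j),
$$
$$
Q=\sum_jQ_j,\qquad S=\sum_jS_j,\qquad \Psi=\ell^2e^{-Q}\sin S.
$$

*The Hessian is bounded.* Use the variables $y=x/\ell$, so that $|dt_j/dy_j|=1/\alpha_j$. Let $Z_j=-Q_j+\mathrm iS_j$ and $Z=\sum_jZ_j$. Then $\nabla_x^2\Psi=\operatorname{Im}\nabla_y^2e^Z$.

The functions $\chi'$, $\chi''$, $\phi''$, and $\phi'-\chi$ vanish unless $1/4\le|t-1|\le1/3$, and there $\sin^2\pi t\ge1/2$. Each is therefore at most $C\sin^2\pi t$ in absolute value. The same holds for the first two derivatives of $\sin^4\pi t$. Differentiating in $y_j$ and using $\alpha_j\le1$, we get
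$$
|Z_j'|\le C\alpha_j^3\big(\sin^2\pi t_j+\chi(t_j)\big),\qquad |Z_j''|\le C\alpha_j^2\sin^2\pi t_j.
$$
Hence $|Z_j'|^2\le CQ_j$ and $|Z_j''|^2\le CQ_j$. Since $\nabla_y^2e^Z=e^Z(\operatorname{diag}(Z_j'')+\nabla Z\,\nabla Z^\top)$ and $Q\ge0$,
$$
\|\nabla_x^2\Psi\|_F\le Ce^{-Q}(\sqrt Q+Q)\le C_1
$$
for an absolute constant $C_1$.

*The variance is large.* At $x=\hat w$, we have $S=0$ and $Q=\sum_j\alpha_j^6b_j$, so $\mathbb EQ\le1$. Moreover,
$$
\partial_j\Psi(\hat w)=\pm\,\ell\,\alpha_j^3\,b_j\,e^{-Q},\tag{10}
$$
with a deterministic sign. Condition on all indicators other than $b_j$, and then apply Jensen's inequality. This gives
$$
\operatorname{Var}\partial_j\Psi(\hat w)\ge\ell^2\alpha_j^6\,s\,e^{-2\alpha_j^6}\,\mathbb Ee^{-2\sum_{i\ne j}\alpha_i^6b_i}\ge e^{-4}\ell^2s\alpha_j^6.
$$
Summing over $j$ yields $\mathbb D[\nabla\Psi(\hat w)]\ge e^{-4}\ell^2/2$. Using the bounded function $L\Psi/C_1$ on each block, we obtain
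$$
\mathcal V\ge c\,qL^2(sM/q)^{1/3}\ge c\,L^2r^{2/3}(sM)^{1/3}=cV_6.
$$
If $\gamma\le1/2$, then $b_j=1$ exactly when $m_j=0$. Thus (10) gives $m\circ g(\hat w)=0$. ∎

## Appendix B: Proof of Theorem 3

Since $T\ge64$, we have $L\eta\le1/24$. Since the rates are at most $1/2$, we have $\omega\le2\gamma\le1$, and all mask entries are at most 2. Cauchy–Schwarz in each coordinate gives
$$
\|\mathbb E[m\circ g(\hat w)]-\mathbb Eg(\hat w)\|^2=\sum_j\operatorname{Cov}\big(m_j,g_j(\hat w)\big)^2\le\omega\mathcal V.\tag{11}
$$
The same holds for each $f_k$. Write $w=w^{(t)}$, let $v$ be the sum in (1), and let $\mathbb E_t$ denote expectation given the past.

**Part (a).** We have $\|w\|_4^2\le d^{1/6}\|w\|_6^2$ and $(A/L)^{1/3}\le d^{1/6}$. Theorem 1 applied to $f_k$ at rate $\gamma_k$ therefore gives
$$
\mathcal B+\omega\mathcal V\le CAL\,\gamma_k^{1/2}d^{1/6}\|w\|_6^2.
$$
Let $\beta_t=\mathbb E_tv-g(w)$. By (11), the triangle inequality over devices, and Assumption 4, both updates satisfy
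$$
\mathbb E\|\beta_t\|^2\le CALG^2\,\Gamma d^{-1/2}.\tag{12}
$$

Next, split $\tilde g_k(\hat w_k)$ into $\tilde g_k(\hat w_k)-g(\hat w_k)$, $g(\hat w_k)-g(w)$, and $g(w)$. Jensen's inequality gives
$$
\mathbb E_t\|v\|^2\le12\big(\sigma^2+L^2\|w\|^2+\|g(w)\|^2\big).
$$
Using smoothness, $6L\eta\le1/4$, and $-g^\top(g+\beta)\le\frac12(\|\beta\|^2-\|g\|^2)$, we get
$$
\mathbb E_tF(w^{(t+1)})\le F(w)-\frac\eta4\|g(w)\|^2+\frac\eta2\|\beta_t\|^2+6L\eta^2\big(\sigma^2+L^2\|w\|^2\big).
$$
Take expectations, sum over $t$, and divide by $\eta T/4$. The claim follows from (12) and $\mathbb E\|w^{(t)}\|^2\le G^2$.

**Part (b).** As in [7], consider the mask-averaged loss $F_\gamma(w)=\mathbb EF(w\circ m)$. It is $2L$-smooth, because $\mathbb E\|m\circ x\|^2\le2\|x\|^2$. It also satisfies
$$
F_\gamma\ge\inf F,\qquad F_\gamma(w^{(0)})\le F(w^{(0)})+LG^2/2,\qquad \nabla F_\gamma(w)=\mathbb E_t[m\circ g(\hat w)]=\mathbb E_tv.
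$$
Let $\mathcal M_t=\mathbb E_t\|g(\hat w)\|^2$, and let $\mathcal V_t$ be the variance at $w^{(t)}$. By (11) and Assumption 3,
$$
\mathcal M_t\le2\|\nabla F_\gamma(w)\|^2+3\mathcal V_t,\qquad \mathbb E_t\|v\|^2\le8(\sigma^2+\mathcal M_t).
$$
Smoothness and $8L\eta\le1/3$ now give
$$
\mathbb E_tF_\gamma(w^{(t+1)})\le F_\gamma(w)-\frac\eta6\mathcal M_t+\frac{3\eta}2\mathcal V_t+8L\eta^2\sigma^2.
$$
By Theorem 1 and Assumption 4, $\mathbb E\mathcal V_t\le CA^{4/3}L^{2/3}G^2\gamma^{1/3}d^{-2/3}$. Summing over $t$ proves the claim. ∎

## Appendix C: Proof of Theorem 4

Both parts are trivial if all rates are zero. Otherwise, the hypothesis gives $d\ge4r$.

**Part (a).** In the following loss, most weights never move, but the number of them that are dropped shifts the gradient of the remaining weights.

*Construction.* Put
$$
q=\lfloor r\rfloor,\qquad n=\lfloor d/q\rfloor-1\ge\frac d{2q},\qquad \delta=\frac G{20\sqrt d}.
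$$
Every nonzero rate satisfies $n\gamma_k\ge1$. Form $q$ blocks with coordinates $(z,y_1,\dots,y_n)$, initialized at $z=0$ and $y_j=10\delta$. Any remaining coordinates start at zero and do not enter the loss.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$, vanishes on $[9,\infty)$, and has $|\psi'|,|\psi''|\le1$. Define $\Phi$ by Lemma 3, using the function $z$ for the first coordinate and $\delta\psi(y_j/\delta)$ for the others. With $D_k\sim\mathrm{Binomial}(n,\gamma_k)$, let the loss of each block be
$$
\frac L{19}\Big(\Phi+\frac{z^2}2-\mu z\Big),\qquad \mu=\delta\sum_kp_k\,\mathbb E(1+D_k)^{1/4}.
$$
This function is bounded below, and its Hessian has Frobenius norm at most $L$. The sum $F$ over the blocks thus belongs to $\mathcal H(A,L)$.

*The iterates stay near the initial point.* In a subnet, each $y_j$ is either 0 or at least $10\delta$. At these values $\psi'(y_j/\delta)=0$, so by induction the $y_j$ never move.

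Suppose that $D$ of the $y_j$ in a block are dropped. Then $\partial_z(\Phi+z^2/2)$ is a function $\varphi(z,D)$. By Lemma 3,
$$
\varphi(0,D)=\delta(1+D)^{1/4},\qquad 1\le\partial_z\varphi\le19.
$$
Let $m_k$ and $u_k$ now denote the entries for $z$, and let $D_k$ be the number of dropped $y_j$ on device $k$. By the mean value theorem, $\varphi(m_kz,D_k)=\varphi(0,D_k)+\lambda_km_kz$ for some $\lambda_k\in[1,19]$. With $\eta'=\eta L/19$, the update (1) becomes
$$
z^+=z-\eta'(Jz+\nu),\qquad J=\sum_kp_ku_km_k\lambda_k,\qquad \nu=\sum_kp_ku_k\big(\varphi(0,D_k)-\mu\big).
$$
For both updates, $0\le J\le76$ and $\mathbb E_tJ\ge1$. Also $\mathbb E_t\nu=0$, since $u_k$ has mean one and is independent of $D_k$. The variable $\nu$ is bounded, and its conditional law depends on neither the past nor $T$. Once $2\cdot76^2\eta'\le1$,
$$
\mathbb E_t(z^+)^2\le(1-\eta')z^2+2\eta'^2\,\mathbb E\nu^2.
$$
Hence $\mathbb E(z^{(t)})^2\le2\eta'\,\mathbb E\nu^2$ for all $t$, and so
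$$
\sup_t\mathbb E\|w^{(t)}-w^{(0)}\|^2\to0\quad\text{as }T\to\infty.\tag{13}
$$
Since $\|w^{(0)}\|_6^2\le G^2d^{-2/3}/4$, Assumption 4 holds for large $T$.

*The gradient there is large.* The whole network has $D=0$, so in each block $\partial_zF(w^{(0)})=L(\delta-\mu)/19$. For integers $D\ge0$, we have $(1+D)^{1/4}-1\ge D^{1/4}/7$. For every nonzero rate, $n\gamma_k\ge1$ gives $\mathbb ED_k^2\le2(\mathbb ED_k)^2$. Thus (8) yields
$$
\mu-\delta\ge\frac\delta{12}\sum_kp_k(n\gamma_k)^{1/4}=\frac{\delta\,n^{1/4}\,\Gamma^{1/2}}{12}.
$$
Therefore
$$
\|g(w^{(0)})\|^2\ge c\,qL^2\delta^2n^{1/2}\,\Gamma\ge c\,ALG^2\,\Gamma d^{-1/2}.
$$
The claim follows from (13) and the inequality $\|g(w^{(t)})\|^2\ge\frac12\|g(w^{(0)})\|^2-L^2\|w^{(t)}-w^{(0)}\|^2$.

**Part (b).** Take $w^{(0)}=(G/\sqrt d)\mathbf 1$. Condition (6) holds because $sd\ge\gamma d/2\ge r$. For the loss of Theorem 2(b), every padded gradient is zero. Hence $w^{(t)}=w^{(0)}$ for all $t$, and Assumption 4 holds. Finally,
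$$
\mathbb E\|g(\hat w^{(t)})\|^2\ge\mathcal V\ge cV_6\ge c\,A^{4/3}L^{2/3}G^2\gamma^{1/3}d^{-2/3}.\qquad∎
$$
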